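\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\title{Short Proofs of the Hardness and Limits of\\ Compressing Branch-and-Bound Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mu\~noz, Paat and Xavier proved that deciding whether a branch-and-bound (BB) tree can be compressed is NP-complete, and that the best compression can be exponentially larger than the smallest tree with the same dual bound. We derive both theorems from one construction, the Cartesian product with a fixed square. Hardness follows directly from \textsc{Partition}, without earlier results on the complexity of selecting disjunctions. The exponential gap needs no lower bound for general BB trees, and it comes out stronger: the large tree has no compression at all.
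\end{abstract}

\section{Introduction}

Let $\cP=\{x\in\R^n: Ax\le b\}$ be a rational polyhedron, and consider the integer program
\[
\min\{c^\top x:\ x\in\cP\cap\Z^n\}.
\]
A \textbf{branch-and-bound (BB) tree} bounds its value from below by repeatedly dividing $\cP$ with disjunctions $(\pi^\top x\le\pi_0)\lor(\pi^\top x\ge\pi_0+1)$. Mu\~noz, Paat and Xavier~\cite{MPX} asked when such a tree can be shrunk, without weakening its bound, by deleting subtrees or exchanging them for single disjunctions. This is the \textbf{tree compression problem (TCP)}. Their paper contains two theorems: (TCP) is NP-complete, and compression can miss the smallest tree by an exponential factor. This note gives short proofs of both.

\medskip
\noindent\textbf{Related work.}
The only earlier proofs known to us are those of~\cite{MPX}; we refer to the arXiv version. Each rests on a separate outside result.

The NP-completeness proof uses the theorem of Mahajan and Ralphs~\cite{MR} that it is NP-complete to decide whether one disjunction proves a polyhedron integer infeasible. That work is needed both for hardness and for membership in NP. The reduction then finds a non-integer point of the given polyhedron, treats separately the cases where there is none, and forms a convex hull with two lifted copies of the point.

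The exponential gap uses the lower bound of Dey, Dubey and Molinaro~\cite{DDM} for the cross-polytope, which sharpens that of Dadush and Tiwari~\cite{DT}. The proof takes a minimum tree, selects a coordinate by the pigeonhole principle, and forms a convex hull with exponentially many points chosen from the nodes.

We keep two ideas from~\cite{MPX}: the seven-node tree, and the use of two points one unit apart to force a coefficient of a disjunction to vanish. Encoding a number problem in the coefficients of a disjunction or cut is also an established strategy, for which we claim no credit. To our recollection the reduction in~\cite{MR} starts from \textsc{Partition} as well; see~\cite{CL,Lee} for related hardness results on closures. The square we use is the planar cross-polytope of~\cite{DT,DDM}. Products of small blocks have been used to obtain large trees with variable disjunctions in~\cite{CB,GP,SDM}.

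\medskip
\noindent\textbf{Contributions.}
In Section~\ref{secTCP} we replace both convex hull constructions by the product $\cS\times\cR$ of a polyhedron $\cS$ with a fixed square $\cR$. In Section~\ref{secTheory} we choose $\cS$ twice. A prism over a simplex gives NP-hardness (Theorem~\ref{thNP}), and a cube gives the exponential gap (Theorem~\ref{thGap}). Both polytopes have explicit descriptions with $O(n)$ inequalities.

The proof of Theorem~\ref{thGap} uses no outside result. The proof of Theorem~\ref{thNP} uses the NP-completeness of \textsc{Partition} and, for membership in NP, linear programming and two textbook bounds on encoding sizes.

\section{The tree compression problem (TCP)}\label{secTCP}

We recall the model of~\cite{MPX}. Every node $v$ of a BB tree $T$ carries a polyhedron $\cQ(v)$, and the root carries $\cP$. A non-leaf node $v$ is labeled by a pair $(\pi,\pi_0)\in\Z^n\times\Z$, and its two children carry
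\[
\{x\in\cQ(v):\pi^\top x\le\pi_0\}\quad\text{and}\quad\{x\in\cQ(v):\pi^\top x\ge\pi_0+1\}.
\]
The tree is encoded by $A$, $b$ and the labels, and $|T|$ is its number of nodes. By \emph{branching on $x_i$} we mean using $(x_i\le0)\lor(x_i\ge1)$. The \textbf{dual bound} $d(T,c)$ is the infimum of $c^\top x$ over the union of the leaf polyhedra. Thus $d(T,0)=\infty$ if all leaves are empty, and $d(T,0)=0$ otherwise.

Two operations are available at a non-leaf node $v$. A \textbf{drop} deletes the descendants of $v$. A \textbf{replacement} deletes them and then gives $v$ two children by a disjunction $(\pi,\pi_0)$. We call an operation \textbf{valid} if it lowers the number of nodes and does not lower the dual bound. A \textbf{compression} of $T$ is a tree reached from $T$ by one or more valid operations.

\begin{definition}
For a set $\cD\subseteq\Z^n$, \textbf{(TCP)} takes as input a BB tree $T$ and a vector $c\in\mathbb{Q}^n$. It asks whether $T$ has a compression in which every replacement has $\pi\in\cD$.
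\end{definition}

From now on $\cD=\Z^n$ and $c=0$. A tree has a compression exactly when some single operation on it is valid.

The \textbf{split} of $(\pi,\pi_0)\in\Z^n\times\Z$ is the set $\{x:\pi_0<\pi^\top x<\pi_0+1\}$. It contains no integer point. Moreover,
\begin{equation}\label{eqKey}
\text{if $x$ and $x+w$ lie in the split and $w\in\Z^n$, then $\pi^\top w=0$,}
\end{equation}
because $\pi^\top w$ is an integer of absolute value less than $1$.

\begin{lemma}\label{lemTest}
A tree $T$ with $d(T,0)=\infty$ has a compression if and only if some non-leaf node is empty or some node with a grandchild lies in a split.
\end{lemma}

\begin{proof}
An operation preserves the bound exactly when the leaves it creates are empty. A drop at $v$ always lowers the size, so it is valid if and only if $\cQ(v)=\emptyset$. A replacement at $v$ lowers the size if and only if $v$ has a grandchild. Its two new leaves are empty if and only if $\cQ(v)$ lies in the split of the new disjunction.
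\end{proof}

All our trees are built from the following example. Let
\[
\cR:=\left\{y\in\R^2:\ \left|y_1-\tfrac12\right|+\left|y_2-\tfrac12\right|\le\tfrac12\right\}
\]
be the square with vertices $(0,\frac12)$, $(1,\frac12)$, $(\frac12,0)$ and $(\frac12,1)$. For a non-empty polyhedron $\cS$, let $T(\cS)$ be the tree with root $\cS\times\cR$ that branches on $y_1$ and then, at both children, on $y_2$. These children are
\[
\cS\times\{(0,\tfrac12)\}\quad\text{and}\quad\cS\times\{(1,\tfrac12)\}.
\]
So $T(\cS)$ has seven nodes, of which exactly the four leaves are empty.

\begin{lemma}\label{lemProduct}
A non-empty polyhedron $\cS$ lies in a split if and only if $\cS\times\cR$ does.
\end{lemma}

\begin{proof}
A split containing $\cS$ extends to one containing $\cS\times\cR$ by giving $y$ zero coefficients. Conversely, suppose $\pi_0<\pi^\top x+\sigma^\top y<\pi_0+1$ on $\cS\times\cR$, with $\pi,\sigma,\pi_0$ integral. Fix $x\in\cS$. Applying~\eqref{eqKey} to $(x,0,\frac12)$ and $(x,1,\frac12)$ gives $\sigma_1=0$. Applying it to $(x,\frac12,0)$ and $(x,\frac12,1)$ gives $\sigma_2=0$. Hence $\cS$ lies in the split of $(\pi,\pi_0)$.
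\end{proof}

\section{Complexity results and lower bounds}\label{secTheory}

We reduce from the following NP-complete problem~\cite{Karp}. Requiring an even sum is harmless, since all the numbers can be doubled.

\begin{definition}
\textsc{Partition} takes as input positive integers $a_1,\dots,a_n$ with even sum $2\beta$. It asks whether $\sum_{i=1}^n a_iz_i=\beta$ for some $z\in\{0,1\}^n$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{MPX}}]\label{thNP}
For $\cD=\Z^n$ and $c=0$, the problem {\rm (TCP)} is NP-complete.
\end{theorem}

For membership in NP we use two standard facts~\cite[Theorem 10.2 and Corollary 17.1b]{Sch}. Let $\cQ\subseteq\R^n$ be a non-empty polyhedron defined by rational inequalities, each of encoding size at most $\varphi$.
\begin{itemize}
\item[(F1)] $\cQ=\conv(U)+\cone(W)$ for finite sets $U,W$ of rational vectors, each vector having size polynomial in $n$ and $\varphi$.
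\item[(F2)] If $\cQ$ contains an integer point, then it contains one of size polynomial in $n$ and $\varphi$.
\end{itemize}
Neither bound depends on the number of inequalities.

\begin{proof}
\emph{Membership in NP.} The certificate is one valid operation, checked by testing the leaves for emptiness with linear programming. A drop has a short description, so suppose that $T$ has a compression but no valid drop. Then $d(T,0)=\infty$, because every drop is valid when the bound is $0$. By Lemma~\ref{lemTest}, some node $v$ with a grandchild is non-empty and lies in a split.

Write $\cQ(v)=\conv(U)+\cone(W)$ as in (F1), and let $q_u$ be the product of the denominators of $u\in U$. For integral $\pi$, the number $\pi^\top u$ is a multiple of $1/q_u$. So the split of an integral pair $(\pi,\pi_0)$ contains $\cQ(v)$ if and only if
\[
\pi^\top r=0\quad(r\in W),\qquad
\frac1{q_u}\le\pi^\top u-\pi_0\le1-\frac1{q_u}\quad(u\in U).
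\]
Each of these constraints on $(\pi,\pi_0)$ has polynomial size. By (F2) there is an integer solution of polynomial size, and it gives a valid replacement at $v$.

\medskip
\emph{Hardness.} Given an instance of \textsc{Partition}, let $e^1,\dots,e^{n+1}$ be the unit vectors of $\R^{n+1}$ and put
\[
w:=(a_1,\dots,a_n,-3\beta),\qquad
\cS:=\conv\left\{\tfrac13e^1,\dots,\tfrac13e^{n+1}\right\}+\{\lambda w:0\le\lambda\le1\}.
\]
The coordinates of $w$ sum to $-\beta$. Hence those of $x-\lambda w$ sum to $\frac13$ exactly when $\lambda$ equals $\lambda(x):=(\frac13-\sum_ix_i)/\beta$, and so
\[
\cS=\{x\in\R^{n+1}:\ x\ge\lambda(x)w,\ \ 0\le\lambda(x)\le1\}.
\]
We can therefore write down $T(\cS)$ in polynomial time. Its non-leaf nodes are non-empty and only its root has a grandchild. By Lemmas~\ref{lemTest} and~\ref{lemProduct}, it has a compression if and only if $\cS$ lies in a split. We show that this happens exactly for `yes' instances.

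Suppose $\sum_ia_iz_i=\beta$ with $z\in\{0,1\}^n$, and take $\pi:=(1+z_1,\dots,1+z_n,1)$. Then $\pi^\top w=2\beta+\beta-3\beta=0$, so $\frac13\le\pi^\top x\le\frac23$ on $\cS$. Thus $\cS$ lies in the split of $(\pi,0)$.

Conversely, suppose $\cS$ lies in the split of $(\pi,\pi_0)$. Since $\frac13e^i\in\cS$, we have $3\pi_0<\pi_i<3\pi_0+3$, that is, $\pi_i=3\pi_0+1+z_i$ with $z_i\in\{0,1\}$. Since $\frac13e^1$ and $\frac13e^1+w$ are both in $\cS$, \eqref{eqKey} gives
\[
0=\pi^\top w=2\beta(3\pi_0+1)+\sum_{i=1}^na_iz_i-3\beta\pi_{n+1}.
\]
Hence $\sum_{i=1}^na_iz_i\equiv\beta\pmod{3\beta}$. This sum lies between $0$ and $2\beta$, so it equals $\beta$.
\end{proof}

We turn to the limits of compression. Theorem~2 of~\cite{MPX} provides, in $\R^{n+1}$, a tree with at least $2^{n+1}-1$ nodes that cannot be compressed below $(2^n-1)/n$ nodes, although seven nodes suffice for the same root and bound. The next statement implies it.

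\begin{theorem}\label{thGap}
Let $\cD=\Z^{n+1}$, where $n\ge2$. The polytope $\cP:=[0,1]^{n-1}\times\cR\subseteq\R^{n+1}$ is the root of BB trees $T$ and $T'$ such that
\begin{enumerate}
\item $|T|=2^{n+2}-1$ and $d(T,0)=\infty$;
\item $T$ has no compression;
\item $|T'|=7$ and $d(T',0)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $T':=T([0,1]^{n-1})$, which proves~3. To build $T$, branch on $x_1,\dots,x_{n-1}$, one variable per level. The nodes at depth $n-1$ are the sets $\{z\}\times\cR$ with $z\in\{0,1\}^{n-1}$. Continue from each of them with $T(\{z\})$. The result is a complete binary tree of depth $n+1$ in which exactly the leaves are empty. This proves~1.

A node with a grandchild has depth at most $n-1$, so it contains some $\{z\}\times\cR$. The integer point $z$ lies in no split. By Lemma~\ref{lemProduct}, neither does $\{z\}\times\cR$, and hence neither does the node. Lemma~\ref{lemTest} now gives~2.
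\end{proof}

\begin{remark}
Seven nodes can be lowered to five in both proofs. Lemma~\ref{lemProduct} only needs two points of $\cR$ that differ by $(1,0)$ and two that differ by $(0,1)$. The triangle
\[
\{y\in\R^2:\ |2y_2-1|\le y_1+\tfrac12\le1\}
\]
contains $(\pm\frac12,\frac12)$, $(\frac12,0)$ and $(\frac12,1)$, so it may take the place of $\cR$. After branching on $y_1$, the side $y_1\ge1$ is empty. The other side is non-empty and satisfies $\frac14\le y_2\le\frac34$, so one branching on $y_2$ completes a five-node tree. Thus (TCP) is NP-hard on five-node trees, and Theorem~\ref{thGap} holds for the new polytope with $|T|=3\cdot2^n-1$ and $|T'|=5$.

Five is best possible in both cases. A tree with at most three nodes has no valid replacement, so linear programming decides (TCP) for it. Such a tree is also a compression of every larger tree with the same root and bound.
\end{remark}

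\section{Conclusion \& Future Work}

The product with a square always has a seven-node proof of infeasibility, yet it lies in a split only if the other factor does. This accounts for both the hardness of compression and its limits. The tree in Theorem~\ref{thGap} is large because its first $n-1$ levels branch on irrelevant variables, and a replacement, which creates only leaves, cannot undo those choices. A natural next question is how much stronger compression becomes if one may also delete a disjunction and reuse a subtree below it.

\end{document}
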